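\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amssymb,amsfonts,amsmath,amsthm,geometry,cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\n}[1]{\left\|#1\right\|}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\x}{\bar x}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\begin{document}

\title{The largest step size for projection methods\\ without extrapolation step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The hybrid method of Malitsky and Semenov solves a monotone $L$-Lipschitz variational inequality in Hilbert space by the iteration $z_{n+1}=P_C(x_n-\la Az_n)$, where $\la<1/(2L)$ and the point $x_n$ is chosen before $Az_n$ is known. We ask how large $\la$ can be if the points $x_n$ are chosen in the best possible way. For mappings with a uniformly continuous derivative the answer is $3\sqrt3/(4L)$, the reciprocal of the logarithmic capacity of a half-disc. Below this value a hybrid method with finite memory converges strongly on every closed convex set. At and above it, every way of choosing $x_n$ fails on some affine problem. Without differentiability we obtain strong convergence for $\la<2/(\sqrt3L)$.
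\end{abstract}

\section{Introduction}\label{intro}

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A\colon C\to H$. The variational inequality problem asks for a point $x^*\in C$ with
\begin{equation}\label{vip}
(Ax^*,x-x^*)\ge0\quad\forall x\in C.
\end{equation}
We use four conditions, the last one only where it is mentioned.

\smallskip\noindent
(C1)\quad The set $S$ of solutions of \eqref{vip} is not empty.\\
(C2)\quad $(Ax-Ay,x-y)\ge0$ for all $x,y\in C$.\\
(C3)\quad $\n{Ax-Ay}\le L\n{x-y}$ for all $x,y\in C$, where $L>0$.\\
(C4)\quad $A$ is defined and Fr\'echet differentiable on an open set containing $C$, and $A'$ is uniformly continuous on $C$.
\smallskip

Under (C1)--(C3), Malitsky and Semenov \cite{ms} proved the strong convergence of the method
\begin{equation}\label{scheme}
z_{n+1}=P_C(x_n-\la Az_n),\qquad n\ge0,
\end{equation}
in which $\la<1/(2L)$ and $x_n$ is the projection of $x_0$ onto the intersection of two halfspaces. Here $P_C$ is the metric projection onto $C$. The method has no extrapolation step: the point $x_n$ is fixed first, and only then is $Az_n$ computed and used, with the weight $\la$.

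The bound $1/(2L)$ was obtained for one particular pair of halfspaces. Every point is the projection of $x_0$ onto some halfspace, so the search for the best halfspaces leads to the following question.
\begin{quote}
\emph{For which $\la$ is there any way at all of choosing the points $x_n$ so that \eqref{scheme} converges?}
\end{quote}
To make it precise, we call a \emph{rule} an arbitrary sequence of maps $\Phi_n$ that give
\begin{equation}\label{rule}
x_0=\Phi_0(z_0;Az_0),\qquad x_n=\Phi_n(z_0,\dots,z_n;Az_0,\dots,Az_{n-1}),\quad n\ge1.
\end{equation}
The value $Az_0$ is treated as a part of the initial data. The maps may be nonlinear and discontinuous, and they may depend on $C$, $\la$, $L$ and a modulus of continuity of $A'$. The essential restriction is that $x_n$ does not depend on $Az_n$ for $n\ge1$. Without it one could cancel the term $\la Az_n$, and the step size would have no meaning.

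We show that for the problems satisfying (C1)--(C4) in an infinite-dimensional space, a strongly convergent rule exists if and only if
\begin{equation}\label{answer}
\la<\frac{3\sqrt3}{4L}\approx\frac{1.299}{L}.
\end{equation}
The rule that achieves this is a hybrid method with one value of $A$ and one projection onto $C$ per iteration (Theorem~\ref{th_smooth}). The converse holds already for affine mappings and $C=H$ (Theorem~\ref{th_lower}), so constraints do not reduce the admissible step. More generally, if the numerical range of $A'$ is known to lie in a convex set $K$, the exact bound is the reciprocal of the logarithmic capacity of $K$.

Under (C1)--(C3) alone we give an explicit rule that converges strongly for $\la L<2/\sqrt3\approx1.155$ (Theorem~\ref{th_lip}). For this larger class the critical value of $\la L$ thus lies between $2/\sqrt3$ and $3\sqrt3/4$; we do not determine it.

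\section{Relation to earlier work}

Hybrid methods go back to Haugazeau \cite{haugazeau} and to Solodov and Svaiter \cite{ss}. Nadezhkina and Takahashi \cite{nt} combined this technique with the extragradient method \cite{korpelevich}, at the cost of two values of $A$ per iteration. Malitsky and Semenov \cite{ms} removed one of these values using an idea of Popov \cite{popov}, and Hieu \cite{hieu} extended their method to equilibrium problems.

Two later methods also have the form \eqref{scheme}--\eqref{rule}. The golden ratio algorithm of Malitsky \cite{graal} is the rule
\begin{equation}\label{golden}
x_n=\frac{(c-1)z_n+x_{n-1}}{c}
\end{equation}
with $c=(1+\sqrt5)/2$ and $\la L\le c/2$. Alacaoglu, B\"ohm and Malitsky \cite{abm} reached $\la L<1$ with $c=2$. Soe, Tam and Vetrivel \cite{stv} recently treated the whole range $1<c<3$, again with bounds on $\la L$ below $1$. The forward-reflected-backward method of Malitsky and Tam \cite{mt} is the rule
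\begin{equation}\label{frb}
x_n=z_n+\frac\la2Az_{n-1}.
\end{equation}
Its usual step parameter is $\la/2$, so its convergence condition also reads $\la L<1$. This is sharp for that method \cite{ntv,shehu}. When $C=H$ it reduces to Popov's method, and the sharp condition is $\la L<2/\sqrt3$ \cite{ntv}. The constrained Popov method uses two projections, and the reflected gradient method \cite{prg} evaluates $A$ at extrapolated points, so we do not count them among the methods \eqref{scheme}.

Thus the best range known to us for \eqref{scheme} with a general set $C$ is $\la L<1$, even if strong convergence is not required. Both of our convergence theorems go beyond it. The sharpness results above concern individual methods, whereas Theorem~\ref{th_lower} concerns all rules.

Our tools come from several sources. Conformal maps are a classical means of designing multistep methods for linear equations \cite{env}, and they were brought to games in \cite{azizian}. For a linear mapping and $C=H$, the existence of a stable recurrence in the range \eqref{answer} is essentially part of that theory. The new difficulty is the projection, which rules out a spectral argument. We overcome it with a multiplier, in the spirit of Zames and Falb \cite{zf} and of Nevanlinna and Odeh \cite{no}. The positivity behind our multiplier is the one used in estimates of Faber polynomials on convex sets \cite{beckermann}. The lower bound joins the resisting oracle of Nemirovsky \cite{nemirovsky} with the relation between capacity and monic polynomials of an operator \cite{halmos}.

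The number $3\sqrt3/4$ also occurs in the work of Shugart and Altschuler \cite{sa} on convergence rates for unconstrained linear problems. There it comes from the normal derivative of the Green function of a half-disc at the origin; here it comes from the behaviour of that function at infinity. Finally, our question has a counterpart in control theory. Xie and Guo \cite{xg} showed that a scalar system $y_{n+1}=f(y_n)+u_n+w_{n+1}$, with bounded noise $w_n$ and unknown $L$-Lipschitz $f$, can be stabilized by feedback if and only if $L<\frac32+\sqrt2$. See \cite{liu} for vector systems.

\section{Preliminaries}

For $z\in C$ let $N_C(z)=\{\nu\in H\colon(\nu,y-z)\le0\ \ \forall y\in C\}$ be the normal cone. The first lemma collects standard facts \cite{bc,ks}.

\begin{lemma}\label{standard}
Let (C2) and (C3) hold.
\begin{itemize}
\item[i)] $z=P_Cx$ if and only if $z\in C$ and $x-z\in N_C(z)$. The mapping $N_C$ is monotone.
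\item[ii)] (Minty) A point $x^*\in C$ belongs to $S$ if and only if $(Ay,y-x^*)\ge0$ for all $y\in C$. In particular, $S$ is closed and convex.
\item[iii)] Let $\sigma,\tau>0$. For each $w\in H$ there is exactly one $z\in C$ with $\sigma(w-z)-\tau Az\in N_C(z)$, and the map $w\mapsto z$ is nonexpansive.
\end{itemize}
\end{lemma}

We write $\capa K$ for the logarithmic capacity of a compact set $K\subset\CC$. Recall that $\capa(cK)=|c|\capa K$ and that a segment of length $l$ has capacity $l/4$. For the next lemma see \cite[Chapters 3 and 5]{ransford} and \cite[Chapter 2]{duren}.

\begin{lemma}\label{potential}
Let $K\subset\CC$ be compact, convex, symmetric about the real axis and not a single point. Then $\gamma=\capa K>0$ and the following hold.
\begin{itemize}
\item[i)] There is a conformal map $\Psi(w)=w+c_0+c_1w^{-1}+\cdots$ of $\{|w|>\gamma\}$ onto $\CC\setminus K$, and its coefficients are real. The existence of a map of this form characterizes $\gamma$.
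\item[ii)] (Frostman) There is a probability measure $\mu$ on $K$, invariant under conjugation, such that $\int\log|s-s_0|\,d\mu(s)\ge\log\gamma$ for all $s_0\in\CC$.
\item[iii)] If $f$ is univalent in a disc centred at $0$, $f(0)=0$, and the image of $f$ is starlike with respect to $0$, then $\re\bigl(\zeta f'(\zeta)/f(\zeta)\bigr)>0$ in this disc.
\end{itemize}
\end{lemma}

We call a set $K$ as in Lemma~\ref{potential} \emph{admissible} if $0\in K\subset\{\re s\ge0\}$. The main example is the half-disc
$$K_L=\{s\in\CC\colon|s|\le L,\ \re s\ge0\}.$$
Let $V$ be the closed linear span of $C-C$. A mapping $A$ satisfying (C4) is \emph{of type $K$} if
$$(A'(x)v,v)\in K\qquad\text{for all }x\in C\text{ and all unit vectors }v\in V+iV.$$
Here $A'(x)$ is extended to the complexification of $H$, whose inner product is linear in the first argument.

\begin{lemma}\label{halfdisc}
Under (C2)--(C4) the mapping $A$ is of type $K_L$. Moreover, $\capa K_L=4L/(3\sqrt3)$.
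\end{lemma}

\begin{proof}
Let $x,y,y'\in C$ and $v=y-y'$. For $\theta\in(0,1)$ the points $x_\theta=(1-\theta)x+\theta y'$ and $x_\theta+\theta v$ lie in $C$. Differentiating (C2) and (C3) at $x_\theta$ in the direction $v$ and letting $\theta\to0$, we get
$$(A'(x)v,v)\ge0,\qquad\n{A'(x)v}\le L\n v.$$
The set $C-C$ is convex and symmetric, so its positive multiples are dense in $V$, and both inequalities hold on $V$. For a unit vector $v\in V+iV$ they give $\re(A'(x)v,v)\ge0$ and $|(A'(x)v,v)|\le L$.

The value of the capacity is classical; we recall the computation for $L=1$. The function $\chi(s)=\bigl(\frac{s+i}{s-i}\bigr)^{2/3}=1+\frac{4i}{3s}+\cdots$ maps the exterior of $K_1$, including $\infty$, onto the half-plane $-\frac{2\pi}3<\arg\chi<\frac\pi3$. Hence $(\chi-e^{2\pi i/3})/(\chi-1)$ maps it onto the exterior of the unit disc. The modulus of this function is asymptotic to $\frac{3\sqrt3}4|s|$ as $s\to\infty$.
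\end{proof}

The last lemma of this section supplies the coefficients of our algorithm.

\begin{lemma}\label{poly}
Let $K$ be admissible and $0<\la<1/\capa K$. Then there are $\delta>0$ and real polynomials $a(\zeta)=\sum_{j=0}^ma_j\zeta^j$, $b(\zeta)=\sum_{j=0}^mb_j\zeta^j$ with $a_0=b_1=1$, $b_0=0$ and $b(1)=1$ such that
\begin{equation}\label{positive}
\re\bigl(a(\zeta)+\la s\,b(\zeta)\bigr)\ge\delta\qquad\text{for all }|\zeta|=1,\ s\in K.
\end{equation}
In particular, $a(1)>0$.
\end{lemma}

\begin{proof}
Let $\Psi$ be the map of Lemma~\ref{potential} for the set $-\la K$. Let $\Omega$ be the open disc of radius $1/(\la\capa K)>1$ centred at $0$. For $s\in K$ the function
$$f(\zeta)=\frac1{\Psi(1/\zeta)+\la s},\qquad f(0)=0,$$
is univalent in $\Omega$. The set $\la s-\la K$ is convex and contains $0$, so its complement is invariant under multiplication by real numbers $t\ge1$. This means that $f(\Omega)$ is starlike. Therefore the function
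$$\frac{f(\zeta)}{\zeta f'(\zeta)}=\hat a(\zeta)+\la s\,\hat b(\zeta),\qquad\text{where}\quad\hat a(\zeta)=\frac{\zeta\Psi(1/\zeta)}{\Psi'(1/\zeta)},\quad\hat b(\zeta)=\frac{\zeta}{\Psi'(1/\zeta)},$$
has positive real part in $\Omega$. By compactness, there is $\delta>0$ such that this real part is at least $3\delta$ for $|\zeta|=1$, $s\in K$. The functions $\hat a=1+O(\zeta)$ and $\hat b=\zeta+O(\zeta^2)$ are holomorphic in $\Omega$ and have real Taylor coefficients. Hence their Taylor polynomials $\tilde a$, $\tilde b$ of a sufficiently high degree satisfy \eqref{positive} with $2\delta$ in place of $\delta$.

It remains to arrange that $b(1)=1$. For an integer $N\ge2$ put
$$g(\zeta)=\frac1N\sum_{j=1}^N\zeta^j,\qquad h(\zeta)=\frac2{N^2}\sum_{j=1}^{N-1}(N-j)\zeta^j,$$
so that $|g|^2=\frac1N+\re h$ on the unit circle. Let $c=\la|1-\tilde b(1)|\max_{s\in K}|s|$ and
$$a=\tilde a+ch,\qquad b=\tilde b+(1-\tilde b(1))g^2.$$
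Then $a_0=b_1=1$, $b_0=0$ and $b(1)=1$. The left side of \eqref{positive} is at least $2\delta+c\re h-c|g|^2=2\delta-c/N$, which is at least $\delta$ for large $N$. Taking $s=0$ and $\zeta=1$ gives $a(1)\ge\delta$.
\end{proof}

\section{The algorithm and its convergence}\label{algorithm}

In the algorithm below the hybrid step produces an auxiliary sequence $(u_n)$, and $x_n$ is obtained from $u_n$ by a linear correction. We denote by $[y]_\ep$ the projection of $y$ onto the closed ball of radius $\ep$ centred at $0$.

\begin{algorithm}[Hybrid algorithm with memory]\label{alg}
\leavevmode
\begin{enumerate}
\item Take $z_0\in C$, $\la>0$, $\ep>0$ and real polynomials $a$, $b$ of degree at most $m$ with
$$a_0=b_1=1,\qquad b_0=0,\qquad\sigma:=a(1)>0,\qquad\tau:=\la b(1)>0.$$
Put $u_0=z_0$, $\nu_0=0$, $r_0=\frac\tau\sigma Az_0$, $z_j=z_0$ for $j<0$, and $n=0$.
\item\label{step} With $w_n=u_n+r_n$, compute
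\begin{gather}
x_n=\sigma w_n-\sum_{j=1}^ma_jz_{n+1-j}-\la\sum_{j=2}^mb_jAz_{n+1-j},\label{x_n}\\
z_{n+1}=P_C(x_n-\la Az_n),\qquad\nu_{n+1}=x_n-\la Az_n-z_{n+1}.\notag
\end{gather}
\item With $v_n=\tau Az_n+\nu_n$, form the sets
$$C_n=\{y\in H\colon(v_n,z_n-y)\ge0\},\qquad Q_n=\{y\in H\colon(u_n-y,u_0-u_n)\ge0\}$$
and compute
$$u_{n+1}=u_n+\bigl[P_{C_n\cap Q_n}u_0-u_n\bigr]_\ep,\qquad r_{n+1}=r_n-[r_n]_\ep.$$
\item Increase $n$ by one and go to step \ref{step}.
\end{enumerate}
\end{algorithm}

The point $u_n$ depends only on $z_0,\dots,z_{n-1}$ and $Az_0,\dots,Az_{n-1}$ when $n\ge1$, so \eqref{x_n} is a rule in the sense of \eqref{rule}. The sets $C_n$ and $Q_n$ are of the kind used in \cite{ss}, and the projection onto their intersection is explicit \cite{bc}. The shift $r_n$ vanishes after finitely many iterations. Its purpose is to start the recurrence at rest: if we put $\nu_n=0$ and $w_n=w_0$ for $n<0$, then
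\begin{equation}\label{recurrence}
\sum_{j=0}^m\bigl(a_jz_{n-j}+\la b_jAz_{n-j}\bigr)+\nu_n=\sigma w_{n-1},\qquad\nu_n\in N_C(z_n),
\end{equation}
holds for all $n\in\Z$. We shall write
$$d_n=z_n-z_{n-1},\qquad\eta_n=v_n-\sigma(u_{n+1}-z_n).$$

We begin with the hybrid step, which puts no restriction on $\la$.

\begin{lemma}\label{hybrid}
Let (C1)--(C3) hold.
\begin{itemize}
\item[i)] Algorithm~\ref{alg} is well defined, and the sequences $(u_{n+1}-u_n)$ and $(w_{n+1}-w_n)$ are square summable.
\item[ii)] $\n{v_n}\le\n{\eta_n}$ for all large $n$. If $\eta_n\to0$, then $(u_n)$ and $(z_n)$ converge strongly to $P_Sz_0$.
\item[iii)] If $(d_n)$ is square summable, then so is $(\eta_n)$.
\end{itemize}
Statements i) and ii) remain true if \eqref{x_n} is replaced by any other choice of $x_n$.
\end{lemma}

\begin{proof}
i) Let $z\in S$. Then $(Az_n,z_n-z)\ge0$ and $(\nu_n,z_n-z)\ge0$, so $z\in C_n$. The inclusion $z\in Q_n$ means that $u_n$ lies in the ball
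$$B_z=\{u\in H\colon(u-z,u_0-u)\ge0\},$$
which has the segment $[u_0,z]$ as a diameter. This is true for $n=0$. Suppose that $S\subset Q_n$. Then $\hat u_n=P_{C_n\cap Q_n}u_0$ exists and lies in $B_z$ for every $z\in S$. As $u_{n+1}\in[u_n,\hat u_n]$ and $B_z$ is convex, we obtain $S\subset Q_{n+1}$.

Both $u_n$ and $\hat u_n$ belong to $Q_n$, hence so does $u_{n+1}$. Consequently,
$$\n{u_{n+1}-u_n}^2\le\n{u_{n+1}-u_0}^2-\n{u_n-u_0}^2.$$
The sequence $(u_n)\subset B_z$ is bounded, so $\sum\n{u_{n+1}-u_n}^2<\infty$. The same holds for $(w_n)$, since $w_n=u_n$ for large $n$.

ii) For large $n$ we have $\n{u_{n+1}-u_n}<\ep$, and then $u_{n+1}=\hat u_n\in C_n$. Thus
$$\n{v_n}^2=(v_n,\eta_n)+\sigma(v_n,u_{n+1}-z_n)\le\n{v_n}\n{\eta_n}.$$
Let $\eta_n\to0$. Then $v_n\to0$ and $u_{n+1}-z_n\to0$, so $(z_n)$ is bounded and has the same weak cluster points as $(u_n)$. These points lie in $C$. For each $y\in C$,
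$$\tau(Ay,y-z_n)\ge\tau(Az_n,y-z_n)\ge(v_n,y-z_n)\to0,$$
and by Lemma~\ref{standard} they lie in $S$. Put $\x=P_Su_0$. Since $u_n\in B_{\x}$,
$$\limsup_{n\to\infty}\n{u_n-\x}^2\le\limsup_{n\to\infty}\,(u_n-\x,u_0-\x)\le0.$$

iii) By \eqref{recurrence},
$$\eta_n=\sum_{j=1}^m\bigl(a_j(z_n-z_{n-j})+\la b_j(Az_n-Az_{n-j})\bigr)+\sigma(w_{n-1}-u_{n+1}),$$
and the claim follows from (C3) and i).
\end{proof}

It is therefore enough to prove that $(d_n)$ is square summable. The next lemma does this for smooth mappings.

\begin{lemma}\label{main_lemma}
Let (C1)--(C4) hold, let $A$ be of type $K$, and let $a$, $b$ satisfy \eqref{positive}. There is $\ep_0>0$, depending only on $a$, $b$, $\delta$, $\la$, $L$ and a modulus of continuity of $A'$, such that $\sum\n{d_n}^2<\infty$ whenever $\ep\le\ep_0$. If $A$ is affine, then every $\ep>0$ is allowed.
\end{lemma}

\begin{proof}
Let $M=A'(x)$ for some $x\in C$, and let $(y_n)_{n\in\Z}$ be a finitely supported sequence in $V$. Put $Y(\zeta)=\sum y_n\zeta^n$. By Parseval's identity, the definition of type $K$ and \eqref{positive},
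\begin{equation}\label{parseval}
\begin{split}
\sum_n\sum_{j=0}^m\bigl((a_j+\la b_jM)y_{n-j},y_n\bigr)
&=\frac1{2\pi}\int_{|\zeta|=1}\re\bigl((a(\zeta)+\la b(\zeta)M)Y(\zeta),Y(\zeta)\bigr)\,|d\zeta|\\
&\ge\delta\sum_n\n{y_n}^2.
\end{split}
\end{equation}

Now subtract two consecutive equations \eqref{recurrence} and multiply the result by $d_n$. Since $(\nu_n-\nu_{n-1},d_n)\ge0$, the normal vectors drop out:
\begin{equation}\label{energy}
\sum_{j=0}^m\bigl(a_jd_{n-j}+\la b_j(Az_{n-j}-Az_{n-j-1}),d_n\bigr)\le f_n\n{d_n},
\end{equation}
where $f_n=\sigma\n{w_{n-1}-w_{n-2}}$. We have $f_n\le2\sigma\ep$, and $\sum f_n^2<\infty$ by Lemma~\ref{hybrid}. With $B=\sum_{j=1}^m(|a_j|+\la L|b_j|)>0$, inequality \eqref{energy} implies the rough bound
\begin{equation}\label{rough}
\n{d_n}\le B\max_{1\le j\le m}\n{d_{n-j}}+2\sigma\ep.
\end{equation}

We fix the constants. Let $\omega=\delta/(2\la\sum_j|b_j|)$, and choose $R>0$ so that $\n{A'(x)-A'(y)}\le\omega$ for all $x,y\in C$ with $\n{x-y}\le R$. Take an integer $p\ge(4B/\delta)^2$ and put
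$$N=pm,\qquad\theta=\frac R{N(B+1)^N},\qquad\ep_0=\frac\theta{2\sigma}\min\Bigl\{1,\frac B{\sqrt N}\Bigr\}.$$
If $A$ is affine, then $R$, and hence $\ep_0$, can be taken arbitrarily large. Let $\ep\le\ep_0$. For $k\ge0$ define nonnegative numbers $E_k$, $D_k$, $F_k$ by
$$E_k^2=\sum_{n=k-m+1}^k\n{d_n}^2,\qquad D_k^2=\sum_{n=k+1}^{k+N}\n{d_n}^2,\qquad F_k^2=\sum_{n=k+1}^{k+N}f_n^2.$$
Note that $2\sigma\ep\le\theta$ and $F_k\le B\theta$.

Suppose that $E_k\le\theta$. By \eqref{rough} and induction, $\n{d_{k+i}}\le(B+1)^i\theta$ for $i\ge0$. Hence $\n{z_n-z_k}\le R$ for $k\le n\le k+N$. With $M=A'(z_k)$, the mean value inequality gives
\begin{equation}\label{frozen}
\n{Az_n-Az_{n-1}-Md_n}\le\omega\n{d_n},\qquad k<n\le k+N.
\end{equation}
Sum \eqref{energy} over $k<n\le k+N$. To the terms with $n-j>k$ we apply \eqref{frozen} and then \eqref{parseval}, with $y_n=d_n$ for $k<n\le k+N$ and $y_n=0$ otherwise. These terms contribute at least
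$$\delta D_k^2-\la\omega\sum_j|b_j|\,D_k^2=\frac\delta2D_k^2.$$
By the Cauchy--Schwarz inequality, the terms with $n-j\le k$ contribute at least $-BE_kD_k$, and the right side is at most $F_kD_k$. Therefore
\begin{equation}\label{window}
D_k\le\frac2\delta(BE_k+F_k).
\end{equation}
Since $D_k^2=E_{k+m}^2+E_{k+2m}^2+\dots+E_{k+pm}^2$, there is $k'$ with $k<k'\le k+N$ and
\begin{equation}\label{contraction}
E_{k'}\le\frac{D_k}{\sqrt p}\le\frac12E_k+\frac1{2B}F_k\le\theta.
\end{equation}

As $E_0=0$, we can repeat this step indefinitely. We obtain indices $0=k_0<k_1<\cdots$ with $k_{i+1}\le k_i+N$ such that \eqref{window} and \eqref{contraction} hold for $k=k_i$, $k'=k_{i+1}$. Now $\sum_iF_{k_i}^2\le N\sum_nf_n^2<\infty$, and \eqref{contraction} gives
$$E_{k_{i+1}}^2\le\frac12E_{k_i}^2+\frac1{2B^2}F_{k_i}^2.$$
Thus $\sum_iE_{k_i}^2<\infty$, and by \eqref{window} we conclude that $\sum_n\n{d_n}^2\le\sum_iD_{k_i}^2<\infty$.
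\end{proof}

We arrive at the main convergence theorem.

\begin{theorem}\label{th_smooth}
Let (C1)--(C4) hold, let $A$ be of type $K$ for an admissible set $K$, and let $0<\la<1/\capa K$. In particular, one may always take
$$K=K_L,\qquad0<\la<\frac{3\sqrt3}{4L}.$$
Choose $a$, $b$ by Lemma~\ref{poly} and $\ep$ by Lemma~\ref{main_lemma}. Then in Algorithm~\ref{alg} we have $x_n\to P_Sz_0$ and $z_n\to P_Sz_0$ strongly, and
\begin{equation}\label{residual}
\sum_{n=0}^\infty\n{z_n-P_C(z_n-\tau Az_n)}^2<\infty.
\end{equation}
\end{theorem}

\begin{proof}
The choice $K=K_L$ is justified by Lemma~\ref{halfdisc}. By Lemmas~\ref{main_lemma} and~\ref{hybrid}, the sequences $(z_n)$ and $(w_n)$ converge to $\x=P_Sz_0$, and $\sum\n{v_n}^2<\infty$. Since $z_n=P_C(z_n+\nu_n)$, we have $\n{z_n-P_C(z_n-\tau Az_n)}\le\n{v_n}$, which proves \eqref{residual}. Finally, \eqref{x_n} and $b(1)=1$ give
$$x_n\to\sigma\x-(\sigma-1)\x-\la(b(1)-1)A\x=\x.\qedhere$$
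\end{proof}

Without (C4) we cannot freeze the derivative. In this case we use explicit polynomials and replace \eqref{parseval} by an algebraic identity.

\begin{theorem}\label{th_lip}
Let (C1)--(C3) hold, $0<\la<2/(\sqrt3L)$ and $\ep>0$. Put $\alpha=\frac1{\sqrt3}+\frac{\la L}3$ and run Algorithm~\ref{alg} with $a(\zeta)=1-\alpha\zeta$ and $b(\zeta)=\zeta-\zeta^2/\sqrt3$, that is, with
$$x_n=\alpha z_n+(1-\alpha)w_n+\frac\la{\sqrt3}Az_{n-1}.$$
Then $z_n\to P_Sz_0$ strongly and \eqref{residual} holds.
\end{theorem}

\begin{proof}
Write $\rho=1/\sqrt3$, $t=\sqrt3/2$ and $\kappa=t\la L\in(0,1)$. Then
\begin{equation}\label{kappa}
\la L=2\rho\kappa,\qquad\alpha=(1-\kappa)\rho+\tfrac53\kappa\rho<\tfrac53\rho<1,
\end{equation}
so $\sigma>0$ and $\tau>0$. As in the previous proof, it suffices to show that $\sum\n{d_n}^2<\infty$.

By Lemma~\ref{standard}, for each $n\in\Z$ there is a unique $\bar z_n\in C$ with
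$$\bar\nu_n:=\sigma(w_{n-1}-\bar z_n)-\tau A\bar z_n\in N_C(\bar z_n).$$
For $n\le0$ we have $\bar z_n=z_0$. By Lemmas~\ref{standard} and~\ref{hybrid}, the numbers $\beta_n=\n{\bar z_n-\bar z_{n-1}}$ and $\n{\bar\nu_n-\bar\nu_{n-1}}$ are square summable. Put
$$y_n=z_n-\bar z_n,\qquad g_n=\frac1L(Az_n-A\bar z_n),\qquad\xi_n=y_n-\rho y_{n-1}.$$
These vectors vanish for $n\le0$, and (C2), (C3) give
\begin{equation}\label{three}
(g_n,y_n)\ge0,\qquad\n{g_n}\le\n{y_n},\qquad\n{g_n-g_{n-1}}\le\n{y_n-y_{n-1}}+2\beta_n.
\end{equation}
Let $Y_N=\bigl(\sum_{n=1}^N\n{y_n}^2\bigr)^{1/2}$. Since $\n{d_n}\le\n{y_n}+\n{y_{n-1}}+\beta_n$, we only need to bound $Y_N$. Below, $c$ denotes constants that do not depend on $N$.

Equation \eqref{recurrence} becomes
\begin{equation}\label{error}
y_n-\alpha y_{n-1}+\la L(g_{n-1}-\rho g_{n-2})+\nu_n-\bar\nu_n=\phi_n,
\end{equation}
where the sequence $\phi_n=-\alpha(\bar z_n-\bar z_{n-1})+\la(A\bar z_n-A\bar z_{n-1})-\la\rho(A\bar z_n-A\bar z_{n-2})$ is square summable. Multiplying by $\xi_n$ and using \eqref{kappa}, we get
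\begin{equation}\label{balance}
(1-\kappa)\n{\xi_n}^2+\kappa\Gamma_n+(\nu_n-\bar\nu_n,\xi_n)=(\phi_n,\xi_n),
\end{equation}
where $\Gamma_n=\bigl(y_n-\frac53\rho y_{n-1}+2\rho(g_{n-1}-\rho g_{n-2}),\xi_n\bigr)$.

To estimate $\Gamma_n$, put
\begin{gather*}
p_n=g_n-tg_{n-1},\qquad\Lambda_n=\n{y_n-ty_{n-1}}^2-\n{p_n}^2,\\
W_n=\n{y_n}^2+2t(g_{n-1},y_n)+2\n{p_n}^2.
\end{gather*}
Then
\begin{equation}\label{identity}
\tfrac92\Gamma_n=2\n{p_{n-1}+ty_n-y_{n-1}}^2+(g_{n-1},y_{n-1})+2\Lambda_n+W_n-W_{n-1}.
\end{equation}
Indeed, both sides expand to
\begin{multline*}
\tfrac92\n{y_n}^2-4\sqrt3(y_n,y_{n-1})+\tfrac52\n{y_{n-1}}^2\\
+(g_{n-1},3\sqrt3y_n-3y_{n-1})-(g_{n-2},3y_n-\sqrt3y_{n-1}).
\end{multline*}
We have $W_0=0$ and $W_n=\n{y_n-p_n}^2+\n{p_n}^2+2(g_n,y_n)\ge0$. Further, with $\Delta_n=\n{y_n}^2-\n{g_n}^2\ge0$,
$$\Lambda_n=(1-t)(\Delta_n-t\Delta_{n-1})+t\bigl(\n{y_n-y_{n-1}}^2-\n{g_n-g_{n-1}}^2\bigr).$$
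The sum of the first terms over $1\le n\le N$ is nonnegative, because $\Delta_0=0$. By \eqref{three}, the second term is at least $-4\beta_n\n{y_n-y_{n-1}}-4\beta_n^2$. So \eqref{identity} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{gamma}
\sum_{n=1}^N\Gamma_n\ge-c(Y_N+1).
\end{equation}

For the term with the normal vectors, write
$$\xi_n=\xi_n'-\rho(\bar z_n-\bar z_{n-1}),\qquad\xi_n'=z_n-\bigl(\rho z_{n-1}+(1-\rho)\bar z_n\bigr),$$
and put $h_n=-(\bar\nu_n,y_n)\ge0$. Since $C$ is convex, $(\nu_n,\xi_n')\ge0$. Also
$$-(\bar\nu_n,\xi_n')=h_n+\rho(\bar\nu_n,z_{n-1}-\bar z_n),\qquad(\bar\nu_{n-1},z_{n-1}-\bar z_n)\ge-h_{n-1},$$
where the inequality follows from $\bar\nu_{n-1}\in N_C(\bar z_{n-1})$. Hence
$$(\nu_n-\bar\nu_n,\xi_n)\ge h_n-\rho h_{n-1}-\n{\bar\nu_n-\bar\nu_{n-1}}(\n{y_{n-1}}+\beta_n)-\beta_n\n{\nu_n-\bar\nu_n}.$$
By \eqref{error} and \eqref{three}, $\bigl(\sum_{n=1}^N\n{\nu_n-\bar\nu_n}^2\bigr)^{1/2}\le c(Y_N+1)$. As $h_0=0$, it follows that
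\begin{equation}\label{normal}
\sum_{n=1}^N(\nu_n-\bar\nu_n,\xi_n)\ge-c(Y_N+1).
\end{equation}

Finally, $(1-\rho)Y_N\le\bigl(\sum_{n=1}^N\n{\xi_n}^2\bigr)^{1/2}\le2Y_N$. Summing \eqref{balance} and using \eqref{gamma} and \eqref{normal}, we obtain
$$(1-\kappa)(1-\rho)^2Y_N^2\le c(Y_N+1).$$
Thus $(Y_N)$ is bounded.
\end{proof}

\section{Sharpness of the bound}

We now show that no rule improves on Theorem~\ref{th_smooth}. The argument also covers adaptive step sizes, so we take $C=H$ and consider the iteration
\begin{equation}\label{adaptive}
z_{n+1}=x_n-\la_nAz_n,
\end{equation}
where $x_n$ is given by a rule \eqref{rule} and $\la_n>0$ is any function of $z_0,\dots,z_n$ and $Az_0,\dots,Az_n$.

We first describe a model operator. Let $K$ be admissible, $\gamma=\capa K$, and let $\mu$ be the measure of Lemma~\ref{potential}. Denote by $G$ the closure in $L^2(\mu)$ of the polynomials in $s$ with real coefficients that vanish at $0$. Since $\mu$ is invariant under conjugation, the inner product is real on $G$. So $G$ is a real Hilbert space with complexification $G+iG\subset L^2(\mu)$. Let $T\colon G\to G$ be multiplication by $s$.

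\begin{lemma}\label{model}
\leavevmode
\begin{itemize}
\item[i)] A polynomial $q$ of degree $k$ with leading coefficient $\ell$ satisfies $\n q_{L^2(\mu)}\ge|\ell|\gamma^k$.
\item[ii)] $\n T\le\max_{s\in K}|s|$, and $(Tf,f)\in K$ for all $f\in G+iG$ with $\n f\le1$.
\item[iii)] The constant function $1$ belongs to $G$.
\end{itemize}
\end{lemma}

\begin{proof}
i) Factor $q$ and apply Jensen's inequality and Lemma~\ref{potential}:
$$\n q_{L^2(\mu)}\ge\exp\int\log|q|\,d\mu\ge|\ell|\gamma^k.$$

ii) The norm bound is clear. We have $(Tf,f)=\int s|f|^2d\mu$, and $K$ is closed, convex and contains $0$.

iii) Let $t>0$. For large real $s_0$ and all $s\in K$ we have $|s-s_0|^2\le|s|^2+s_0^2<(s_0+t)^2$. So the Taylor series of $1/(s+t)$ at $s_0$ converges uniformly on $K$, and hence $s/(s+t)\in G$. These functions are bounded by $1$ on $K$ and tend to $1$ on $K\setminus\{0\}$ as $t\to0$. Since $\int\log|s|\,d\mu>-\infty$, we have $\mu(\{0\})=0$, and dominated convergence completes the proof.
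\end{proof}

\begin{theorem}\label{th_lower}
Let $H$ be infinite-dimensional, $C=H$, $z_0\in H$, and let $K\subset K_L$ be admissible. For every method \eqref{adaptive} there is an affine mapping $A$ of type $K$ that satisfies (C1)--(C4) and for which one of the following holds:
\begin{itemize}
\item[a)] $z_n=z_0\notin S$ for all $n$;
\item[b)] there is $c>0$ such that $\n{Az_n}\ge c\,\la_0\cdots\la_{n-1}(\capa K)^n$ for all $n$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{model}, the functions $s,s^2,\dots$ are linearly independent in $G$. The Gram--Schmidt process turns them into an orthonormal basis $q_1,q_2,\dots$ of $G$ with $\deg q_j=j$ and $q_1=s/\n s$. Given an orthonormal sequence $(e_j)$ in $H$, let $U\colon G\to H$ be the isometry with $Uq_j=e_j$, and put
\begin{equation}\label{hard}
Az=UT\bigl(U^*(z-z_0)-1\bigr).
\end{equation}
By Lemma~\ref{model}, this mapping is of type $K$, monotone and $L$-Lipschitz, and it vanishes at $z_0+U1$. Note that $Az_0=-\n se_1\ne0$. Moreover, if $z-z_0$ is orthogonal to all $e_j$ with $j>k$, then
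\begin{equation}\label{finite}
Az=Az_0+\sum_{j=1}^k(z-z_0,e_j)\,U(sq_j),
\end{equation}
and this value depends only on $z$ and $e_1,\dots,e_{k+1}$.

We choose the vectors $e_j$ while the method runs. Take any unit vector $e_1$; this fixes $Az_0$. As long as $z_n=z_0$, the method needs no other value of $A$. If this lasts forever, we choose the remaining $e_j$ arbitrarily and obtain a). Otherwise let $l\ge1$ be the first index with $z_l\ne z_0$. If $z_l-z_0$ is a multiple of $e_1$, put $k=1$. If not, put $k=2$ and choose a unit vector $e_2\perp e_1$ so that $z_l-z_0$ lies in the span of $e_1,e_2$. In both cases $(z_l-z_0,e_k)\ne0$.

Let $n=l+i$ with $i\ge0$, and suppose that
$$e_1,\dots,e_{k+i},\qquad z_0,\dots,z_n,\qquad Az_0,\dots,Az_{n-1}$$
have been fixed. By \eqref{rule}, so has $x_n$. Choose a unit vector $e_{k+i+1}$ orthogonal to $e_1,\dots,e_{k+i}$ and to all vectors $x_j-z_0$ and $z_j-z_0$ with $j\le n$. All later vectors $e_j$ will also be orthogonal to $z_n-z_0$. Hence $Az_n$ is now fixed by \eqref{finite} with $k+i$ in place of $k$, and so are $\la_n$ and $z_{n+1}$. By induction we get an orthonormal sequence $(e_j)$ such that $(z_n)$ is the sequence generated by the method for the mapping \eqref{hard}.

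Put $y_n=U^*(z_n-z_0)$. By construction, $y_l$ is a polynomial of degree exactly $k$; let $\ell\ne0$ be its leading coefficient. For $n=l+i$, the function $U^*(x_n-z_0)$ is a polynomial of degree at most $k+i$, and \eqref{adaptive} gives
$$y_{n+1}=U^*(x_n-z_0)-\la_ns(y_n-1).$$
So the choice of $x_n$ has no effect on the highest coefficient. By induction, $y_n$ has degree $k+i$ and leading coefficient $(-1)^i\la_l\cdots\la_{n-1}\ell$. Lemma~\ref{model} now yields
$$\n{Az_n}=\n{s(y_n-1)}\ge|\ell|\,\la_l\cdots\la_{n-1}\gamma^{k+n-l+1},\qquad n\ge l.$$
Since $Az_n=Az_0\ne0$ for $n<l$, this proves b).
\end{proof}

\begin{corollary}\label{exact}
Let $H$ be infinite-dimensional, $\la>0$, and let $K\subset K_L$ be admissible. Consider all problems of type $K$ that satisfy (C1)--(C4) with a given $L$ and a given modulus of continuity of $A'$. A rule for which the iterates \eqref{scheme} converge strongly to a solution on all these problems exists if and only if
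$$\la\capa K<1.$$
For $K=K_L$ this is the condition \eqref{answer}. If $\la\capa K>1$, then no rule gives even weak convergence to a solution.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{th_smooth}. If $\la\capa K\ge1$, then for the mapping of Theorem~\ref{th_lower} the distance $\dist(z_n,S)\ge\n{Az_n}/L$ is bounded away from zero. If $\la\capa K>1$, then $(z_n)$ either stays at a point outside $S$ or is unbounded.
\end{proof}

\section{Examples and remarks}

Table 1 lists three cases of Corollary~\ref{exact}. In the last two rows the operator $T$ is skew-adjoint and self-adjoint, respectively, so the mapping \eqref{hard} belongs to the class named there. Both test problems of \cite{ms} are affine, so Theorem~\ref{th_smooth} applies to them with any $\ep$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Mappings satisfying (C1)--(C4)&$K$&Exact range\\\hline
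all&$K_L$&$\la L<3\sqrt3/4$\\\hline
affine with a skew-adjoint linear part&$[-iL,iL]$&$\la L<2$\\\hline
gradients of convex functions&$[0,L]$&$\la L<4$\\\hline
\end{tabular}\\[2mm]
Table 1
\end{center}

\begin{remark}
The restriction on $\la$ comes from the lack of compactness. If $C$ is compact, then under (C1)--(C3) every $\la>0$ is admissible. To see this we borrow the nearest neighbour estimate of \cite{xg}. In Algorithm~\ref{alg} take $\sigma=1$ and $0<\tau<1/L$, and replace \eqref{x_n} by
$$x_n=u_n+(\la-\tau)Az_{j(n)},$$
where $j(0)=0$ and $z_{j(n)}$ is a point nearest to $z_n$ among $z_0,\dots,z_{n-1}$. By compactness, $z_n-z_{j(n)}\to0$. Hence $z_{n+1}=P_C(u_n-\tau Az_n+\psi_n)$ with $\psi_n=(\la-\tau)(Az_{j(n)}-Az_n)\to0$. By Lemma~\ref{hybrid}~i) we have $\n{d_{n+1}}\le\tau L\n{d_n}+o(1)$, so $d_n\to0$. Therefore
$$\eta_n=\tau(Az_n-Az_{n-1})+u_{n-1}-u_{n+1}+\psi_{n-1}\to0,$$
and $z_n\to P_Sz_0$ by Lemma~\ref{hybrid}~ii).
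\end{remark}

\begin{remark}
Our results describe which step sizes are possible, and they do not show that a larger $\la$ makes the method faster. The memory $m$ given by Lemma~\ref{poly} may be large, and for nonlinear mappings the value of $\ep_0$ in Lemma~\ref{main_lemma} is very conservative. We also do not claim that the constant in Theorem~\ref{th_lip} is the best one. Whether (C4) can be dropped in the whole range \eqref{answer} remains open.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{abm} A.~Alacaoglu, A.~B\"ohm, and Y.~Malitsky, \emph{Beyond the golden ratio for variational inequality algorithms}, J. Mach. Learn. Res., 24 (2023); arXiv:2212.13955.

\bibitem{azizian} W.~Azizian, D.~Scieur, I.~Mitliagkas, S.~Lacoste-Julien, and G.~Gidel, \emph{Accelerating smooth games by manipulating spectral shapes}, in Proc. AISTATS, 2020.

\bibitem{bc} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, Springer, New York, 2011.

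\bibitem{beckermann} B.~Beckermann, \emph{Image num\'erique, GMRES et polyn\^omes de Faber}, C. R. Math. Acad. Sci. Paris, 340 (2005), pp.~855--860.

\bibitem{duren} P.~L. Duren, \emph{Univalent Functions}, Springer, New York, 1983.

\bibitem{env} M.~Eiermann, W.~Niethammer, and R.~S. Varga, \emph{A study of semiiterative methods for nonsymmetric systems of linear equations}, Numer. Math., 47 (1985), pp.~505--533.

\bibitem{halmos} P.~R. Halmos, \emph{Capacity in Banach algebras}, Indiana Univ. Math. J., 20 (1971), pp.~855--863.

\bibitem{haugazeau} Y.~Haugazeau, \emph{Sur les in\'equations variationnelles et la minimisation de fonctionnelles convexes}, Th\`ese, Universit\'e de Paris, 1968.

\bibitem{hieu} D.~V. Hieu, \emph{An extension of hybrid method without extrapolation step to equilibrium problems}, arXiv:1510.08201, 2015.

\bibitem{ks} D.~Kinderlehrer and G.~Stampacchia, \emph{An Introduction to Variational Inequalities and Their Applications}, Academic Press, New York, 1980.

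\bibitem{korpelevich} G.~M. Korpelevich, \emph{The extragradient method for finding saddle points and other problems}, Ekonomika i Matematicheskie Metody, 12 (1976), pp.~747--756.

\bibitem{liu} Z.~Liu, \emph{A game-theoretic characterization of feedback capability for fully coupled vector-valued nonparametric systems}, arXiv:2608.08028, 2026.

\bibitem{prg} Y.~Malitsky, \emph{Projected reflected gradient methods for monotone variational inequalities}, SIAM J. Optim., 25 (2015), pp.~502--520.

\bibitem{graal} Y.~Malitsky, \emph{Golden ratio algorithms for variational inequalities}, Math. Program., 184 (2020), pp.~383--410.

\bibitem{ms} Yu.~V. Malitsky and V.~V. Semenov, \emph{A hybrid method without extrapolation step for solving variational inequality problems}, J. Global Optim., 61 (2015), pp.~193--202; arXiv:1501.07298.

\bibitem{mt} Y.~Malitsky and M.~K. Tam, \emph{A forward-backward splitting method for monotone inclusions without cocoercivity}, SIAM J. Optim., 30 (2020), pp.~1451--1472.

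\bibitem{nt} N.~Nadezhkina and W.~Takahashi, \emph{Strong convergence theorem by a hybrid method for nonexpansive mappings and Lipschitz-continuous monotone mappings}, SIAM J. Optim., 16 (2006), pp.~1230--1241.

\bibitem{nemirovsky} A.~S. Nemirovsky, \emph{Information-based complexity of linear operator equations}, J. Complexity, 8 (1992), pp.~153--175.

\bibitem{no} O.~Nevanlinna and F.~Odeh, \emph{Multiplier techniques for linear multistep methods}, Numer. Funct. Anal. Optim., 3 (1981), pp.~377--423.

\bibitem{ntv} N.~H. Nguyen, T.~Q. Trinh, and P.~T. Vuong, \emph{The Popov's algorithm with optimal bounded stepsize for generalized monotone variational inequalities}, preprint, 2026.

\bibitem{popov} L.~D. Popov, \emph{A modification of the Arrow--Hurwicz method for search of saddle points}, Math. Notes, 28 (1980), pp.~845--848.

\bibitem{ransford} T.~Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

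\bibitem{shehu} Y.~Shehu, \emph{The sharp step-size constant for one-call reflection splittings on monotone inclusions}, arXiv:2609.18373, 2026.

\bibitem{sa} H.~Shugart and J.~M. Altschuler, \emph{Min-max optimization is strictly easier than variational inequalities}, arXiv:2511.03052, 2025.

\bibitem{stv} S.~Soe, M.~K. Tam, and V.~Vetrivel, \emph{GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes}, arXiv:2610.34975, 2026.

\bibitem{ss} M.~V. Solodov and B.~F. Svaiter, \emph{Forcing strong convergence of proximal point iterations in a Hilbert space}, Math. Program., 87 (2000), pp.~189--202.

\bibitem{xg} L.-L. Xie and L.~Guo, \emph{How much uncertainty can be dealt with by feedback?}, IEEE Trans. Automat. Control, 45 (2000), pp.~2203--2217.

\bibitem{zf} G.~Zames and P.~L. Falb, \emph{Stability conditions for systems with monotone and slope-restricted nonlinearities}, SIAM J. Control, 6 (1968), pp.~89--108.

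\end{thebibliography}

\end{document}
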